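\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Going Viral Revisited:\\
A Short Proof and a Correction of the Stability Theorem for Adoptive Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a product spreads through a network depends both on who uses it and on
what people think of it. Ruf, Paarporn, and Par\'e model this by coupling SIS
adoption to consensus opinion dynamics. Their main theorem assumes a strongly
connected opinion graph in which every node's opinion responds to its own
adoption. Its global part says that if each node's drop rate exceeds its largest
possible adoption rate, then the ``flop'' state is stable and attracts every
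state other than the ``hit'' state. We give a short proof that uses no matrix
theory: two sign checks show that the largest coordinate of the state decreases.
The theorem also has a regional part, with a weaker rate condition and a cap on
adoption alone. We show that this part, read as a claim about the region of
attraction, is false. We prove that it holds for every solution that stays under
the cap, and for every solution whose adoptions and opinions both start under the
cap. It holds exactly as stated when opinions respond fast enough.
\end{abstract}

\section{Introduction}

People rarely take up an innovation merely because they have been exposed to it.
They also weigh the views of their peers, and those views shift as the innovation
spreads. A basic question about any model of this feedback is which products die
out, and from which initial conditions.

The networked susceptible-infected-susceptible (SIS) model of Lajmanovich and
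Yorke \cite{ly} describes spread by exposure. Ruf, Paarporn, and Par\'e
\cite{rpp} let its rates depend on opinions that follow a consensus dynamic.
Later work has considered antagonistic opinions \cite{antag}, competing
innovations \cite{alutto}, and epidemics with higher-order interactions
\cite{samadi}, in each case with different dynamics.

The main result of \cite{rpp}, Theorem~1 there, concerns the stability of the
state in which nobody adopts or values the product. The only earlier proof we
know is the original one. It bounds the vector field by a linear system, locates
the spectrum of that system through diagonal dominance, and invokes a diagonal
Lyapunov theorem for singular irreducible Metzler matrices \cite{khanafer}. The
resulting quadratic form is only semidefinite, so its null direction requires a
further nonlinear argument.

This paper follows the largest coordinate of the state instead. That device is
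classical. Maxima of coordinates serve as Lyapunov functions for the SIS model in
\cite{ly}, for consensus in the work of Moreau \cite{moreau} and of Lin, Francis,
and Maggiore \cite{lfm}, and for monotone systems in \cite{dirr,fbj}. Our passage
to the limit is LaSalle's argument \cite{lasalle}, which we write out. What we
add is the observation that, in this model, the unweighted maximum over both
layers decreases strictly, even on the boundary of the state space. No result
from these papers is needed. The proofs use only elementary analysis and the
existence, uniqueness, and continuous dependence of solutions of ODEs.

Under the assumptions of Section~\ref{sec:model}, which follow from the
hypotheses of \cite[Theorem~1]{rpp}, our contributions are as follows.
\begin{itemize}
\item We give a short proof of the global part of that theorem at full strength.
The same proof gives the regional part for all solutions that remain in the
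stated region, and it carries over to the all-adopt equilibrium of an exceptional
product.
\item We show by a two-node example that the stated region need not lie in the
region of attraction. We prove that it does if the initial opinions are capped as
well, or if opinions respond to adoption fast enough.
\end{itemize}

\subsection{Notation}

The vectors $0_n$ and $1_n$ have $n$ entries, all zero and all one respectively.
Throughout, $\|z\|=\max_k|z_k|$ is the \emph{maximum} norm. For $\tau\in[0,1]$ we
write
\[
S_\tau=[0,\tau]^N\times[0,1]^N .
\]
Stability is understood relative to the state space $S_1=[0,1]^{2N}$. Statements
of \cite{rpp} are those of the arXiv version.

\section{Model}\label{sec:model}

There are $N$ nodes. Node $i$ has an adoption level $x_i\in[0,1]$, an opinion
$o_i\in[0,1]$, and neighbor sets $\mathcal N_i^A$ and $\mathcal N_i^O$ in a
directed adoption graph and a directed opinion graph. In the model of \cite{rpp},
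the state $z=(x,o)$ obeys
\begin{align}
\dot x_i&=-\delta_i x_i(1-o_i)+b_i(x)(1-x_i)o_i, \label{eq:x}\\
\dot o_i&=\sum_{j\in\mathcal N_i^O}w^o_{ij}(o_j-o_i)
          +w_i^x(\gamma_i x_i-o_i), \label{eq:o}
\end{align}
where
\[
b_i(x)=\beta_{ii}+\sum_{j\in\mathcal N_i^A}\beta_{ij}x_j .
\]
Here $\delta_i>0$ is a drop rate, $\beta_{ii},\beta_{ij}\ge0$ are adoption rates,
and $w^o_{ij}>0$ is the weight of an edge of the opinion graph. Two assumptions
are in force throughout.

\begin{assumption}\label{as:w}
For every $i$, $w_i^x>0$ and $0\le\gamma_i\le1$.
\end{assumption}
Thus each opinion is pulled toward a fraction of the node's own adoption level.

\begin{assumption}\label{as:g}
In the opinion graph every node can be reached from every other node.
\end{assumption}
Nothing is required of the adoption graph. The further conditions $\beta_{ii}>0$
and $\gamma_i>0$ of \cite{rpp} will not be needed.

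\section{Analysis}\label{sec:analysis}

We begin by checking that the state stays in the unit cube. This is
\cite[Proposition~1]{rpp}, and a proof is included for completeness.

\begin{proposition}\label{pr:well}
Each $z(0)\in[0,1]^{2N}$ determines a unique solution of
\eqref{eq:x}--\eqref{eq:o}, which lies in $[0,1]^{2N}$ for all $t\ge0$.
\end{proposition}
\begin{proof}
The vector field $F$ is polynomial, so solutions are unique. On the cube,
$F_k\ge0$ where $z_k=0$ and $F_k\le0$ where $z_k=1$. Let $\pi$ clip each
coordinate to $[0,1]$. In the globally Lipschitz system $\dot z=F(\pi(z))$, a
coordinate cannot decrease while it is below $0$ or increase while it is above
$1$. Its solution therefore stays in the cube, where it also solves
$\dot z=F(z)$.
\end{proof}

The ``flop'' state $0_{2N}$ is always an equilibrium. The ``hit'' state $1_{2N}$
is an equilibrium when every $\gamma_i=1$. As in \cite{rpp}, let
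\[
\Omega_i(\tau)=\beta_{ii}+\tau\sum_{j\in\mathcal N_i^A}\beta_{ij},
\qquad \tau\in[0,1],
\]
so that $0\le b_i(x)\le\Omega_i(\tau)$ on $S_\tau$. The analysis rests on one
lemma. Its proof and all remaining proofs are in the Appendix.

\begin{lemma}\label{lem:max}
Suppose $\delta_i>\Omega_i(\tau)$ for all $i$, and let $T>0$. If a solution with
$z(0)\notin\{0_{2N},1_{2N}\}$ lies in $S_\tau$ during $[0,T]$, then
$\|z(T)\|<\|z(0)\|$.
\end{lemma}

\begin{theorem}\label{th:flop}
Let $\tau\in[0,1]$ and suppose $\delta_i>\Omega_i(\tau)$ for all $i$. Then
$0_{2N}$ is asymptotically stable. It attracts every solution with
$z(0)\ne1_{2N}$ that
\begin{enumerate}
\item[(i)] remains in $S_\tau$ for all $t\ge0$, or
\item[(ii)] starts in $[0,\tau]^{2N}$.
\end{enumerate}
In particular, for $\tau=1$ it attracts all of $[0,1]^{2N}\setminus\{1_{2N}\}$.
\end{theorem}

The reason is that an opinion can rise only toward a higher opinion or a higher
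adoption level, while in $S_\tau$ an adoption level can rise only toward a higher
opinion. Nothing is left to lift the largest coordinate.

\begin{remark}\label{rem:compare}
For $\tau=1$, Theorem~\ref{th:flop} is \cite[Theorem~1]{rpp}. For $\tau<1$, that
theorem asserts asymptotic stability on $S_\tau$, and its proof exhibits a
Lyapunov function that decreases while the state is in $S_\tau$.
Lemma~\ref{lem:max} supplies such a function on the same set, and (i) covers
every solution to which that argument applies. However, $S_\tau$ is not forward
invariant: if $x_i=\tau<1$, $o_i=1$, and $\beta_{ii}>0$, then $\dot x_i>0$.
Section~\ref{sec:example} shows that a solution which merely starts in $S_\tau$
need not converge to $0_{2N}$, so that reading of the statement is false.
\end{remark}

All of $S_\tau$ is attracted if high initial opinions fade before adoption has
time to grow.

\begin{corollary}\label{cor:fast}
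Let $\tau<1$ and suppose $\delta_i>\Omega_i(\tau)$ for all $i$. Choose
$\epsilon>0$ so small that $\tau+2\epsilon<1$ and
$\delta_i>\Omega_i(\tau+2\epsilon)$ for all $i$, and let
$\bar\delta=\max_i\delta_i$. If
\begin{equation}\label{eq:fast}
w_i^x>K:=\frac{\bar\delta}{\epsilon}\ln\frac1\epsilon\quad\text{for all }i,
\end{equation}
then every solution that starts in $S_\tau$ converges to $0_{2N}$.
\end{corollary}

\subsection{Exceptional Products}

A product with $\gamma_i=1$ for all $i$ is called exceptional in \cite{rpp}. For
such a product, reflecting the cube turns Theorem~\ref{th:flop} into a statement
about the hit state.

\begin{theorem}\label{th:hit}
Let $\tau\in[0,1]$ and suppose $\gamma_i=1$ and $\Omega_i(\tau)>\delta_i$ for all
$i$. Then $1_{2N}$ is asymptotically stable. It attracts every solution with
$z(0)\ne0_{2N}$ that
\begin{enumerate}
\item[(i)] remains in $[\tau,1]^N\times[0,1]^N$ for all $t\ge0$, or
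\item[(ii)] starts in $[\tau,1]^{2N}$.
\end{enumerate}
In particular, for $\tau=0$ it attracts all of $[0,1]^{2N}\setminus\{0_{2N}\}$.
\end{theorem}

For $\tau=0$ this is \cite[Theorem~2]{rpp}. For $\tau>0$ that theorem needs the
same correction as in Remark~\ref{rem:compare}. Table~\ref{tab} collects the sets
that we show to be attracted.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Equilibrium & Condition for all $i$ & Attracted set\\ \hline
$0_{2N}$ & $\delta_i>\Omega_i(\tau)$ & $[0,\tau]^{2N}\setminus\{1_{2N}\}$\\
$0_{2N}$ & $\delta_i>\Omega_i(\tau)$, $\tau<1$, \eqref{eq:fast}
         & $[0,\tau]^N\times[0,1]^N$\\
$1_{2N}$ & $\Omega_i(\tau)>\delta_i$, $\gamma_i=1$
         & $[\tau,1]^{2N}\setminus\{0_{2N}\}$
\end{tabular}
\caption{Subsets of the regions of attraction under
Assumptions~\ref{as:w} and~\ref{as:g}.}
\label{tab}
\end{table}

\section{Counterexample: Crossing a Tipping Point}\label{sec:example}

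This section shows that favorable opinions can carry a product from no adoption
to full adoption, even though the flop state is stable. Fix $s\in(0,1)$ and take
two nodes that are neighbors of each other in both graphs, with
\begin{equation}\label{eq:par}
\begin{gathered}
\delta_i=2,\qquad \beta_{ii}=2-s,\qquad \beta_{12}=\beta_{21}=1,\\
\gamma_i=1,\qquad w^o_{12}=w^o_{21}=1,\qquad w_i^x=s(1-s).
\end{gathered}
\end{equation}
These parameters meet all the standing assumptions of \cite{rpp}, and
$\Omega_i(\tau)-\delta_i=\tau-s$.

\begin{proposition}\label{pr:ex}
With the parameters \eqref{eq:par}, the solution from $x(0)=0_2$, $o(0)=1_2$
converges to $1_4$, and the solution from $x(0)=1_2$, $o(0)=0_2$ converges to
$0_4$.
\end{proposition}

Given any $\tau<1$, choose $s\in(\tau,1)$. Then $\delta_i>\Omega_i(\tau)$, and
the first solution starts in $S_\tau$ but converges to the hit state. Given any
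$\tau>0$, choose $s\in(0,\tau)$. Then $\Omega_i(\tau)>\delta_i$, and the second
solution starts in $[\tau,1]^2\times[0,1]^2$ but converges to the flop state.
Hence the regions in Theorems~1 and~2 of \cite{rpp} need not be attracted, except
in the global cases.

Moreover, $s1_4$ is an equilibrium, and $s$ may be arbitrarily close to $\tau$.
So the bound $\tau$ in part (ii) of Theorems~\ref{th:flop} and~\ref{th:hit}
cannot be relaxed by any amount that is independent of the model parameters.

\section{Conclusion}

Under Assumptions~\ref{as:w} and~\ref{as:g}, the global stability results of
\cite{rpp} for consensus opinion dynamics follow from a maximum principle. The
same argument gives the regional results in a corrected form. The correction
matters for the interpretation of the model: when both the flop and the hit are
stable, initial adoption alone need not decide between them. An exact description
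of the boundary between the two regions of attraction is not attempted here.

\section{Appendix}

The first two proofs below make up the whole proof of the main theorem.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Suppose $\|z(T)\|\ge\|z(0)\|$. Then the maximum $c>0$ of $\|z(t)\|$ over $[0,T]$
is attained at some time $t^*>0$. At that time every coordinate is at most $c$.
A coordinate equal to $c$ has nonnegative derivative, because it was at most $c$
earlier. This has two consequences at $t^*$.

(A) \emph{If $x_i=c$, then $o_i=c=1$.} Indeed, $o_i\le c$ gives
$(1-c)o_i\le c(1-o_i)$, so by \eqref{eq:x}
\begin{equation}\label{eq:key}
0\le\dot x_i\le\bigl(\Omega_i(\tau)-\delta_i\bigr)\,c\,(1-o_i).
\end{equation}
This forces $o_i=1$, and $o_i\le c\le1$.

(B) \emph{If $o_i=c$, then $x_i=c$, $\gamma_i=1$, and $o_j=c$ for all
$j\in\mathcal N_i^O$.} Indeed, every term on the right of \eqref{eq:o} is
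nonpositive while $\dot o_i\ge0$, so every term vanishes.

Some coordinate equals $c$, so by (A) some opinion does. By (B) and
Assumption~\ref{as:g}, all coordinates equal $c$ and all $\gamma_i=1$. By (A),
$c=1$. Thus $z(t^*)=1_{2N}$, and this point is an equilibrium. Uniqueness of
solutions gives $z(0)=1_{2N}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flop}]
Let $z$ remain in $S_\tau$, with $z(0)\ne1_{2N}$. By Lemma~\ref{lem:max},
$\|z(t)\|$ is below $1$ for $t>0$ and is nonincreasing, so it has a limit $c<1$.
By compactness, $z(t_n)\to p$ for some $t_n\to\infty$. By continuous dependence,
the solution from $p$ is the pointwise limit of $z(t_n+\cdot)$. It therefore
remains in the closed set $S_\tau$ and has constant norm $c$.
Lemma~\ref{lem:max} forces $p\in\{0_{2N},1_{2N}\}$, so $c=0$. Hence $\|z(t)\|$
tends monotonically to zero. This proves (i), and for $\tau=1$ it proves the
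whole theorem.

If $\tau<1$, pick $\sigma\in(\tau,1)$ with $\delta_i>\Omega_i(\sigma)$ for all
$i$. A solution with $\|z(0)\|<\sigma$ never reaches norm $\sigma$, since the
first such time would contradict Lemma~\ref{lem:max} for $S_\sigma$. So it
remains in $S_\sigma$, and by the previous paragraph its norm tends monotonically
to zero. This gives asymptotic stability and (ii).
\end{proof}

We turn to the supplementary results.

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Let $T=\epsilon/\bar\delta$. While $z\in S_{\tau+2\epsilon}$ we have
$\dot x_i\le b_i(x)<\bar\delta$. Hence $x_i\le\tau+\epsilon$ on $[0,T]$ for all
$i$. We claim that on this interval
\[
o_i(t)<\tau+\epsilon+e^{-Kt}\quad\text{for all }i .
\]
This holds at $t=0$. At a first time of equality, the opinion $o_i$ that meets
the bound would have $\dot o_i\ge-Ke^{-Kt}$. It would also be a largest opinion,
so \eqref{eq:o} would give $\dot o_i\le-w_i^xe^{-Kt}$, contradicting
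\eqref{eq:fast}. Since $e^{-KT}=\epsilon$, we get
$z(T)\in[0,\tau+2\epsilon]^{2N}$. Now apply Theorem~\ref{th:flop}(ii) with
$\tau+2\epsilon$ in place of $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hit}]
As in \cite{rpp}, set $\hat z=1_{2N}-z$. Since every $\gamma_i=1$, the new
variables satisfy \eqref{eq:o}, both $0_{2N}$ and $1_{2N}$ are equilibria, and
\[
\dot{\hat x}_i=-b_i(x)\hat x_i(1-\hat o_i)+\delta_i(1-\hat x_i)\hat o_i .
\]
For $\hat z\in S_{1-\tau}$ we have $b_i(x)\ge\Omega_i(\tau)$, so \eqref{eq:key}
becomes
\[
0\le\dot{\hat x}_i\le\bigl(\delta_i-\Omega_i(\tau)\bigr)\,c\,(1-\hat o_i),
\]
which again gives (A). If $\tau>0$, the hypothesis survives a small decrease of
$\tau$. The proofs of Lemma~\ref{lem:max} and Theorem~\ref{th:flop} therefore
apply to $\hat z$ on $S_{1-\tau}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
By symmetry and uniqueness, the two nodes have a common state $(x,o)\in[0,1]^2$
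at all times. With $w=s(1-s)$, it satisfies
\[
\dot x=2(o-x)+(x-s)(1-x)o,\qquad \dot o=w(x-o).
\]
Let $L=(o-s)+w(x-s)$. Then
\begin{align*}
\dot L&=w\bigl[(o-x)+(x-s)(1-x)o\bigr]\\
      &=wL+w(s-x)\bigl[1+w-(1-x)o\bigr],
\end{align*}
and the last bracket is positive.

Start from $(x,o)=(0,1)$, where $L(0)=(1-s)(1-s^2)>0$. As long as $x\le s$ we
have $\dot L\ge wL$, so $L(t)\ge L(0)e^{wt}$. Since $L$ is bounded, $x$ reaches
$s$. At the first such time, $o-s=L>0$ and $\dot x=2(o-s)>0$. Shortly afterwards
both $x$ and $o$ exceed $s$. Theorem~\ref{th:hit}(ii), applied from that moment
with $\tau=\min\{x,o\}>s$, gives convergence to $1_4$.

Start instead from $(1,0)$, where $L(0)=-s+s(1-s)^2<0$. As long as $x\ge s$ we
have $L(t)\le L(0)e^{wt}$, so $x$ reaches $s$. At the first such time, $o<s$ and
$\dot x<0$. Shortly afterwards both variables are below $s$, and
Theorem~\ref{th:flop}(ii) with $\tau=\max\{x,o\}<s$ gives convergence to $0_4$.
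\end{proof}

\end{document}
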